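# One-Round Distributed M-Estimation with Optimal Remainder: A Sharp Threshold at One Observation per Message

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a one-round distributed estimator is limited by what its messages can carry. We determine this limit for regular and sparse M-estimation in dimension $p$, with $m$ local machines holding $n$ observations each. We propose an estimator for which every machine sends a fixed number of $p$-vectors and $t\ge0$ raw observations are forwarded in total. Under the regularity conditions of Bao and Xiong (2021), it reduces their Bahadur remainder from $p/n$ to $p/(n\sqrt{\min\{m,n+t\}})$. Its sparse version allows $p\gg n$ and, with one forwarded observation per machine, has the centralized rate for every $m$. When the effective dimension is at least logarithmic, we prove a lower bound for all one-round protocols. It matches our estimation error up to constants, and also our remainder when $n+t\lesssim m$. In the worst case, additional message length helps only through the number of whole observations that fit in each message. The minimax rate therefore jumps when the message length reaches that of one observation.

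## 1 Introduction

Large samples are often spread over many machines that are expensive to coordinate. Procedures in which each machine performs a light computation and reports once are attractive in this situation. Their weakness is that the approximation errors of the machines need not average out.

Let $l(X,\cdot):\mathbb R^p\to\mathbb R$ be a convex, twice differentiable loss, and let
$$\theta^*=\arg\min_{\theta}\mathbb E\,l(X,\theta),\qquad \mathbf I(\theta)=\mathbb E\,\nabla^2l(X,\theta).$$
A master machine, indexed by $0$, and $m\ge1$ local machines each hold $n$ independent copies of $X$. The total sample size is $N=(m+1)n$. The *Bahadur remainder* $u_n$ of an estimator $\widehat\theta$ is defined by
$$\theta^*-\widehat\theta=\mathbf I(\theta^*)^{-1}\frac1N\sum_{i=1}^N\nabla l(X_i,\theta^*)+u_n.\tag{1.1}$$

Bao and Xiong (2021) studied this problem with $X\in\mathbb R^p$ and one round of $O(p)$ communication per machine. Their Theorem 4.1 gives a remainder of order $p/n$ for the CASE estimator. This yields the centralized rate if $m\lesssim n/p$, and asymptotic normality if $mp^2=o(n)$. For $s$-sparse $\theta^*$ and $p<n$, their Pen-CASE estimator has error of order $\sqrt{s\log N/N}+p\sqrt s/n$. We address two questions:

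1. How small can the remainder and the estimation error be after one round with $O(p)$ communication per machine?
2. How long must the messages be for the restriction on $m$ to disappear?

### 1.1 Related Work

Averaging local estimators leaves a bias of order $1/n$ in fixed dimension (Zhang et al., 2013; Rosenblatt and Nadler, 2016). With more smoothness, bias correction permits about $n^2$ machines (Zhang et al., 2013; Gu and Chen, 2022). Yin (2022) obtains efficiency for $m=o(n^2)$ in fixed dimension by estimating third derivatives on the master. Zhang (2026) uses machine-specific expansion points and transmits derivative tensors up to order four. Tepavčević et al. (2026) determine how much server data weighted averaging needs. For sparse regression, averaging debiased estimators also restricts $m$ (Lee et al., 2017; Battey et al., 2018). Further rounds relax these restrictions (Huang and Huo, 2019; Jordan et al., 2019).

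Our estimating equation descends from the surrogate losses of Shamir et al. (2014) and Jordan et al. (2019), and from the second-order version of Duan et al. (2020). We also use Hessian compression (Islamov et al., 2021), random probes (Hutchinson, 1989), a subsample sent to the master (Pan et al., 2022), cross-fitting (Schick, 1986), iterative hard thresholding (Jain et al., 2014), and a Lasso penalty of the order used by Bellec et al. (2018).

The closest lower bound is that of Salehkaleybar et al. (2021). For losses with Lipschitz gradients and $B$-bit messages, they obtain the fixed-dimensional rate $n^{-1/2}(mB)^{-1/p}+N^{-1/2}$ up to logarithms. Their server has no data and their observations may be arbitrarily long. Like them, we perturb the loss at many possible locations of the minimizer. We hide one biased statistic among many, as in Shamir (2014). Steinhardt et al. (2016) showed that learning parities is hard with messages much shorter than an example. Our information inequality borrows from the leftover hash lemma (Impagliazzo et al., 1989) and from presampling (Unruh, 2007).

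### 1.2 Our Contributions

We propose the reference-sample aggregated score equation (RASE) estimator. Put $d=s\{2+\log(p/s)\}$, with $s=p$ in the regular case.

1. **A smaller remainder.** RASE has remainder $O_{\mathbb P}\big(p/(n\sqrt{\min\{m,n+t\}})\big)$, with no added smoothness. Even with $t=0$, this gains a factor $\sqrt{\min\{m,n\}}$. If $X\in\mathbb R^p$, taking $t=m$ costs one more $p$-vector per machine and removes every restriction on $m$.

2. **Sparse estimation.** The error is $O_{\mathbb P}\big(\sqrt{d/N}+d/(n\sqrt{n+t})\big)$, and $p$ may be much larger than $n$.

3. **Optimality and a sharp threshold.** Suppose an observation occupies $q$ bits and machine $k$ may send $B_k$ bits. In the range of Corollary 4.2, the minimax rate is, up to constants,
$$\sqrt{\frac dN}+\frac dn\Big(n+\sum_{k=1}^m\lfloor B_k/q\rfloor\Big)^{-1/2}.\tag{1.2}$$
The integer parts are essential: a message that holds 99% of an observation contributes nothing to the sum.

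### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\theta\|_0$ for the number of nonzero coordinates. Set
$$\gamma=2+\log(p/s),\qquad d=s\gamma,\qquad \delta=\sqrt{d/n},\qquad \nu=n+t.$$
Then $\log(2p)\le d\le2p$. Limits are taken as $n\to\infty$, and the model and all other sizes may vary with $n$. The constants $c,C$ and those implicit in $\lesssim$ and $O_{\mathbb P}$ depend only on the constants in the conditions of Section 4.

## 2 Distributed M-Estimator

Take $n$ even and split each machine's data into two equal folds. Let $L_k'$ and $L_k$ be the average losses on the first and second folds of machine $k$. The first fold gives an *anchor*
$$a_k\in\arg\min_\theta\{L_k'(\theta)+\lambda_n\|\theta\|_1\},\qquad\lambda_n=\sqrt{8\log(p/s)/n},\tag{2.1}$$
with $a_k=0$ if no minimizer exists. For $s=p$ this is the ordinary local M-estimator. The second fold gives
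$$g_k=\nabla L_k(a_k),\qquad y_k=\nabla^2L_k(a_k)\zeta_k.\tag{2.2}$$
The *probes* $\zeta_k\sim\mathcal N(0,I_p)$ are independent and come from a seed shared with the master. If $m<s\gamma^2$, we set $\zeta_k=0$ instead.

The local machines also forward $t$ observations in total. Their positions are fixed in advance and divided as evenly as possible between the folds. The master's second fold and the forwarded second-fold observations form the *reference sample*. Its size is at least $\max\{n/2,\nu/3\}$, and its average loss is denoted by $L_{\rm ref}$.

The master knows $L_{\rm ref}$ everywhere, so it only needs to approximate the differences $\nabla L_k-\nabla L_{\rm ref}$. We expand each difference to first order at $a_k$. Its derivative there is
$$F_k=\nabla^2L_k(a_k)-\nabla^2L_{\rm ref}(a_k).$$
We replace $F_k$ by $F_k\zeta_k\zeta_k^{\rm T}$, which the master can compute from $y_k$. This gives
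$$\Psi(\theta)=\nabla L_{\rm ref}(\theta)+\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\Big\{g_k-\nabla L_{\rm ref}(a_k)+F_k\zeta_k\zeta_k^{\rm T}(\theta-a_k)\Big\}.\tag{2.3}$$
Here $\mathcal K=\{0\le k\le m:\|a_k-a_0\|\le r/2\}$, for a constant $r$ given below. This screening depends only on the first folds, so it does not bias the second-fold averages. RASE approximately solves $\Psi(\theta)=0$.

**Example 2.1 (Generalized linear model).** For the loss $\varphi(x^{\rm T}\theta)-Yx^{\rm T}\theta$,
$$y_k=\frac2n\sum_i\varphi''(x_i^{\rm T}a_k)(x_i^{\rm T}\zeta_k)x_i,$$
where the sum runs over the second fold. Both vectors in (2.2) cost $O(np)$ operations.

## 3 Algorithmic Framework

In terms of the constants of Section 4, set
$$r=\min\Big\{\rho,\frac{\lambda_-}{8M}\Big\},\quad\eta=\frac1{2\lambda_+},\quad\kappa=\frac{\lambda_-}{16\lambda_+},\quad s'=\min\{p,\lceil s/\kappa^2\rceil\},\quad T=\lceil\kappa^{-1}\log N\rceil.$$
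Let $\mathcal T$ keep the $s'$ coordinates of largest absolute value and set the others to zero. In the regular case $\mathcal T$ is the identity.

**Algorithm 1 (RASE).**

1. Each machine computes (2.1) and (2.2), and repeats the computation with its folds exchanged.
2. Each local machine sends one message containing these six vectors and its designated observations.
3. The master forms (2.3), sets $\theta^{(0)}=\mathcal T(a_0)$, and computes
$$\theta^{(j+1)}=\mathcal T\big(\theta^{(j)}-\eta\Psi(\theta^{(j)})\big),\qquad j=0,\dots,T-1.$$
4. The master repeats step 3 with the folds exchanged. The average of the two final iterates is $\widehat\theta_{\rm RASE}$.

A local machine performs two half-sample fits, two gradient evaluations and two Hessian-vector products. The master builds $\Psi$ from $O(m\nu)$ single-observation gradients and Hessian-vector products, and then takes $O(\log N)$ steps. No matrix is transmitted or inverted. If raw data may not be shared, one takes $t=0$.

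## 4 Theoretical Results

Let $U=\{\theta:\|\theta-\theta^*\|\le\rho\}$. The following conditions involve fixed positive constants $\rho,\lambda_\pm,L,M$.

**(A1)** Each $l(x,\cdot)$ is convex and twice differentiable, and the eigenvalues of $\mathbf I(\theta^*)$ lie in $[\lambda_-,\lambda_+]$.

**(A2)** For all $\theta,\theta'\in U$,
$$\mathbb E\|\nabla^2l(X,\theta)-\mathbf I(\theta)\|^2\le L^2,\qquad\|\nabla^2l(X,\theta)-\nabla^2l(X,\theta')\|\le M(X)\|\theta-\theta'\|,$$
where $\mathbb EM(X)^2\le M^2$.

**(A3)** $\mathbb E\exp\{v^{\rm T}\nabla l(X,\theta^*)\}\le\exp(\|v\|^2)$ for all $v\in\mathbb R^p$.

**(A4)** $\|\theta^*\|_0\le s$ and $s\gamma^3=o(n)$.

Conditions (A1)–(A3) follow from the setting and conditions (C3)–(C5) of Bao and Xiong (2021). Their (C1) and (C2) are not needed. Since $s\gamma^3\lesssim p$, the growth requirement in (A4) holds whenever their remainder $p/n$ tends to zero.

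As in their general theorems, $L$ and $M$ do not grow with $p$. This is restrictive for high-dimensional regression, so our results do not subsume those of Lee et al. (2017) or Battey et al. (2018). All proofs are in the Appendix.

### 4.1 Regular RASE Estimator

**Theorem 4.1.** *Assume (A1)–(A4) with $s=p$. For any $m\ge1$ and $0\le t\le mn$, the RASE estimator satisfies (1.1) with*
$$\|u_n\|=O_{\mathbb P}\Big(\frac p{n\sqrt m}+\frac p{n\sqrt{n+t}}\Big).$$

For $t=m$, the remainder is $O_{\mathbb P}(\sqrt{p/n}\,\sqrt{p/N})$. It is negligible relative to the centralized rate however large $m$ is.

**Corollary 4.1.** *In the setting of Theorem 4.1, suppose that $p^2=o(n)$ and $mp^2=o(n(n+t))$. Let $\Sigma=\mathbf I(\theta^*)^{-1}\mathrm{Cov}\{\nabla l(X,\theta^*)\}\mathbf I(\theta^*)^{-1}$. For deterministic unit vectors $v$ with $v^{\rm T}\Sigma v$ bounded away from zero,*
$$\sqrt N\,v^{\rm T}(\widehat\theta_{\rm RASE}-\theta^*)\big/\sqrt{v^{\rm T}\Sigma v}\xrightarrow{d}\mathcal N(0,1).$$

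With $t=m$, the earlier requirement $mp^2=o(n)$ thus becomes $p^2=o(n)$.

### 4.2 Sparse RASE Estimator

**Theorem 4.2.** *Assume (A1)–(A4). For any $m\ge1$ and $0\le t\le mn$, the RASE estimator has $O(s)$ nonzero coordinates and*
$$\|\widehat\theta_{\rm RASE}-\theta^*\|=O_{\mathbb P}\Big(\sqrt{\frac dN}+\frac d{n\sqrt{n+t}}\Big).$$

The centralized rate is attained once $n+t\gtrsim md/n$. No raw data are needed up to about $n^2/d$ machines. Beyond that, it suffices that a fraction $d/n$ of the machines forward one observation each.

The vectors need only finite precision.

**Proposition 4.1.** *If $\|\theta^*\|\le1$, Theorems 4.1 and 4.2 remain valid with the six vectors of each machine encoded in $b=6p\lceil5\log_2(Np)+2\rceil$ bits.*

### 4.3 Optimality

Let the sample space be $\{-1,1\}^q$. For example, a point of $\mathbb R^p$ stored with $w$ bits per coordinate has $q=pw$.

In a *one-round protocol*, machine $k$ sends $B_k$ bits, and the master computes an estimate from the messages and its own data. The protocol may depend on the loss and may use shared randomness. We also allow the master to broadcast its whole sample first, although RASE does not use this.

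**Theorem 4.3.** *There are absolute constants $c,C_0>0$ with the following property. Suppose that $q\ge3p$ and $C_0\log(Nq)\le d\le n$. Fix $B_1,\dots,B_m$ and put*
$$\nu_+=n+\sum_{k=1}^m\Big\lfloor\frac{B_k}{q-2p}\Big\rfloor.$$
*There are a loss and a family of distributions satisfying (A1)–(A3) with all constants equal to $1$, and with $\|\theta^*\|_0\le s$ and $\|\theta^*\|\le1$, such that every one-round protocol obeys the following bounds.*

1. *For some distribution in the family,*
$$\mathbb P\Big\{\|\widehat\theta-\theta^*\|\ge c\Big(\sqrt{\frac dN}+\frac d{n\sqrt{\nu_+}}\Big)\Big\}\ge\frac13.$$
2. *If $\nu_+\le cN$, then for some distribution in the family,*
$$\mathbb P\Big\{\|u_n\|\ge\frac{c\,d}{n\sqrt{\nu_+}}\Big\}\ge\frac13.$$

In the next statement, optimality is in probability and in the worst case over losses and distributions with the properties listed in Theorem 4.3.

**Corollary 4.2.** *Assume the conditions of Theorem 4.3, $s\gamma^3=o(n)$ and $b\lesssim q$. Suppose that every $B_k$ lies in $[b,nq]$ and outside the window $[q-2p,\,q+b)$. Put $\nu_*=n+\sum_k\lfloor B_k/q\rfloor$.*

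1. *The optimal order of the estimation error is (1.2).*
2. *If $s=p$ and $\nu_*\lesssim m$, the optimal order of the Bahadur remainder is $p/(n\sqrt{\nu_*})$.*

*RASE attains both.*

In particular, suppose that $b=o(q)$ and that all budgets equal $B$. For every fixed $\epsilon\in(0,1)$, the optimal orders are as follows.

| Message length | Estimation error | Remainder ($s=p$, $m\ge n$) |
|---|---|---|
| $b\le B\le(1-\epsilon)q$ | $\sqrt{d/N}+d/n^{3/2}$ | $p/n^{3/2}$ |
| $(1+\epsilon)q\le B\lesssim q$ | $\sqrt{d/N}$ | $p/(n\sqrt m)$ |

These are worst-case statements, and a particular loss may be easier. We do not determine the optimal error for $d<C_0\log(Nq)$, or the optimal remainder for $\nu_*\gg m$.

## Appendix A. Proofs of the Upper Bounds

We analyze the run with anchors from the first folds. The other run is symmetric. Let $U_r$ be the closed ball of radius $r$ around $\theta^*$. Condition (A4) gives $\gamma\delta\to0$.

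### A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $\bar L$ be the average loss over at least $n/2$ independent observations. For each fixed $\theta\in U$,*
$$\mathbb E\|\nabla^2\bar L(\theta)-\mathbf I(\theta)\|^2\le C\delta^2.$$
*With probability at least $1-C\delta^2$, the eigenvalues of $\nabla^2\bar L$ lie in $[\lambda_-/2,2\lambda_+]$ throughout $U_r$.*

*Proof.* For fixed symmetric $p\times p$ matrices $H_i$ and independent signs $\varepsilon_i$, Tropp (2016) gives
$$\mathbb E\Big\|\sum_i\varepsilon_iH_i\Big\|^2\le(1+2\lceil\log p\rceil)\Big\|\sum_iH_i^2\Big\|.$$
Symmetrization, (A2) and $\log(2p)\le d$ prove the first claim.

By Markov's and Chebyshev's inequalities, with probability at least $1-C\delta^2$ we have $\|\nabla^2\bar L(\theta^*)-\mathbf I(\theta^*)\|\le\lambda_-/4$, and the sample mean of $M(X)$ is at most $2M$. Since $2Mr\le\lambda_-/4$, the second claim follows. ∎

**Lemma A.2.** $\mathbb E\min\{\|a_k-\theta^*\|,r\}^2\le C\delta^2$.

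*Proof.* Put $\xi=\nabla L_k'(\theta^*)$ and $D^2=\sum_j(|\xi_j|-\lambda_n)_+^2$. By (A3), $\mathbb P(|\xi_j|>x)\le2e^{-nx^2/8}$. Integrating this bound gives $\mathbb ED^2\le16s/n$. For every $h$,
$$|\xi^{\rm T}h|\le\lambda_n\|h\|_1+D\|h\|,\qquad\|\theta^*+h\|_1-\|\theta^*\|_1\ge\|h\|_1-2\sqrt s\|h\|.$$
Suppose that the event of Lemma A.1 holds for $L_k'$. For $\|h\|\le r$, moving from $\theta^*$ to $\theta^*+h$ then raises the objective in (2.1) by at least
$$\tfrac14\lambda_-\|h\|^2-(D+2\lambda_n\sqrt s)\|h\|.$$
Let $\varrho=4(D+2\lambda_n\sqrt s)/\lambda_-$. If $\varrho<r$, convexity shows that minimizers exist and all lie within $\varrho$ of $\theta^*$. Hence $\min\{\|a_k-\theta^*\|,r\}\le\varrho$ on this event. Finally, $\mathbb E\varrho^2\le C\delta^2$, and the complementary event contributes at most $Cr^2\delta^2$. ∎

Let $\bar s=\min\{p,s+s'\}$. Write $\|x\|_*$ for the largest Euclidean norm of a subvector of length $\bar s$, and $\|A\|_*$ for the largest spectral norm of an $\bar s\times\bar s$ submatrix.

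For an array $x=(x_1,\dots,x_J)$ of scalars or Euclidean vectors, put $|x|_\gamma=(J^{-1}\sum_j\|x_j\|^\gamma)^{1/\gamma}$. For a matrix, $|A|_\gamma$ refers to its $p^2$ entries. Hölder's inequality and $(p/s)^{1/\gamma}\le e$ give
$$\|x\|_*\le C\sqrt s\,|x|_\gamma,\qquad\|A\|_*\le Cs\,|A|_\gamma.\tag{A.1}$$

If $\mathbb Ee^{\lambda x_j}\le e^{\lambda^2\sigma_j^2}$ for all $\lambda$ and $j$, then $\|x_j\|_{L^{2\gamma}}\le C\sqrt\gamma\,\sigma_j$. Jensen's and Minkowski's inequalities therefore give
$$(\mathbb E|x|_\gamma^4)^{1/2}\le C\gamma|\sigma|_\gamma^2.\tag{A.2}$$

For independent random arrays $Y_i$,
$$\mathbb E\Big|\sum_i(Y_i-\mathbb EY_i)\Big|_\gamma^2\le C\gamma\sum_i\mathbb E|Y_i|_\gamma^2.\tag{A.3}$$
To see this, symmetrize and condition on the $Y_i$. Jensen's inequality and the Khintchine–Kahane inequality bound the conditional second moment by $C\gamma\{J^{-1}\sum_j(\sum_i\|Y_{ij}\|^2)^{\gamma/2}\}^{2/\gamma}$. The triangle inequality in $\ell_{\gamma/2}$ then gives (A.3).

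Define
$$\bar g=\frac1{m+1}\sum_{k=0}^m\nabla L_k(\theta^*),\qquad A=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}F_k\zeta_k\zeta_k^{\rm T}.$$

**Lemma A.3.** *We have $\|\bar g\|_*=O_{\mathbb P}(\sqrt{d/N})$, $\|A\|_*=O_{\mathbb P}(\gamma\delta)$, and*
$$\|\Psi(\theta^*)-\bar g\|_*=O_{\mathbb P}\big(\gamma\delta\sqrt{d/N}+\delta^2/\sqrt\nu\big).$$

*Proof.* The bound on $\bar g$ follows from condition (A3) and inequalities (A.1) and (A.2).

Put $h_k=\theta^*-a_k$ and $K=|\mathcal K|$. By Lemma A.2, $\|h_0\|\le r/4$ with probability tending to one. On this event, retained anchors lie in $U_r$ and discarded anchors satisfy $\|h_k\|>r/4$. Markov's inequality and Lemma A.2 yield
$$1-\frac K{m+1}=O_{\mathbb P}(\delta^2),\qquad\bar\delta^2:=\frac1K\sum_{k\in\mathcal K}\|h_k\|^2=O_{\mathbb P}(\delta^2).$$
From now on, condition on the first folds and suppose that $\|h_0\|\le r/4$ and $K\ge(m+1)/2$. Sums over $k$ run over $\mathcal K$.

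Define
$$R_k(x)=\nabla l(x,a_k)+\nabla^2l(x,a_k)h_k-\nabla l(x,\theta^*),$$
so that $\|R_k(x)\|\le M(x)\|h_k\|^2/2$. Let $P$ denote expectation over $X$. Let $P_k$ and $P_{\rm ref}$ denote averages over the second fold of machine $k$ and over the reference sample. Substitution in (2.3) gives $\Psi(\theta^*)-\bar g=E_1+E_2-E_3+E_4$, where
$$E_1=\frac1K\sum_k\nabla L_k(\theta^*)-\bar g,\qquad E_2=\frac1K\sum_k(P_k-P)R_k,$$
$$E_3=(P_{\rm ref}-P)\frac1K\sum_kR_k,\qquad E_4=\frac1K\sum_kF_k(\zeta_k\zeta_k^{\rm T}-I_p)h_k.$$
We bound the terms separately, so the overlap between the reference sample and the local samples is harmless.

The vector $E_1$ is a linear combination of the independent vectors $\nabla L_k(\theta^*)$, $0\le k\le m$. Its squared coefficients sum to $1/K-1/(m+1)=O_{\mathbb P}(\delta^2/m)$. Thus (A.1) and (A.2) give $\|E_1\|_*=O_{\mathbb P}(\delta\sqrt{d/N})$.

Independence of the observations and $\|h_k\|\le r$ give
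$$\mathbb E\|E_2\|^2\le C\bar\delta^2/N,\qquad\mathbb E\|E_3\|^2\le C\bar\delta^4/\nu.$$

It remains to treat $E_4$ and $A$. Each $F_k$ is a difference of two averages, each of at least $n/2$ independent copies of $\nabla^2l(X,a_k)-\mathbf I(a_k)$.

*Case $m<s\gamma^2$.* Here $A=0$ and $E_4=-K^{-1}\sum_kF_kh_k$. Since $\mathbb E\|F_kh_k\|^2\le C\|h_k\|^2/n$, we get $\|E_4\|=O_{\mathbb P}(\delta/\sqrt n)$. This suffices, because $1/n=(m+1)/N\le2\gamma d/N$.

*Case $m\ge s\gamma^2$.* Let $\sigma_k$ be the vector of Euclidean row norms of $F_k$. A row norm is at most the spectral norm. Hence (A.3), applied to arrays of rows, gives $\mathbb E|\sigma_k|_\gamma^2\le C\gamma/n$.

Given all the data, the probes are independent standard Gaussian vectors. By (A.3), Cauchy–Schwarz and (A.2),
$$\mathbb E|E_4|_\gamma^2\le\frac{C\gamma}{K^2}\sum_k\mathbb E\big[|F_k\zeta_k|_\gamma^2(\zeta_k^{\rm T}h_k)^2\big]\le\frac{C\gamma^3\bar\delta^2}N.$$
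Thus $\|E_4\|_*=O_{\mathbb P}(\gamma\delta\sqrt{d/N})$ by (A.1). With $\bar F=K^{-1}\sum_kF_k$, the same steps give
$$\mathbb E|A-\bar F|_\gamma^2\le\frac{C\gamma}{K^2}\sum_k\mathbb E\big[|F_k\zeta_k|_\gamma^2|\zeta_k|_\gamma^2\big]\le\frac{C\gamma^4}N.$$
Therefore $\|A-\bar F\|_*=O_{\mathbb P}(s\gamma^2/\sqrt N)$, which is $O_{\mathbb P}(\gamma\delta)$ because $m\ge s\gamma^2$. Finally, $\mathbb E\|\bar F\|\le C\delta$ by Lemma A.1. ∎

### A.2 Proof of Theorem 4.2

For a vector $y$, let $J$ be the union of the support of $\theta^*$ and the coordinates kept by $\mathcal T(y)$. Following Jain et al. (2014), we have
$$\|\mathcal T(y)-\theta^*\|\le(1+\kappa)\|(y-\theta^*)_J\|.\tag{A.4}$$
This is immediate if $s'=p$. Otherwise, suppose that $j\le s$ coordinates of the support are dropped. At least $s'-s+j$ coordinates outside the support are kept, and each is at least as large in absolute value as every dropped one. Hence
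$$\|(\mathcal T(y)-y)_J\|^2\le\frac j{s'-s+j}\|(y-\theta^*)_J\|^2\le\frac s{s'}\|(y-\theta^*)_J\|^2,$$
which proves (A.4).

By Lemmas A.1–A.3, the following hold together with probability tending to one:

- $L_{\rm ref}$ satisfies the eigenvalue bounds of Lemma A.1;
- $\|a_0-\theta^*\|\le r/4$;
- $\eta\|A\|_*\le\kappa$ and $\eta\|\Psi(\theta^*)\|_*\le\kappa r$.

For $\theta\in U_r$,
$$\Psi(\theta)=\Psi(\theta^*)+(H_\theta+A)(\theta-\theta^*),\qquad H_\theta=\int_0^1\nabla^2L_{\rm ref}(\theta^*+x(\theta-\theta^*))\,dx,\tag{A.5}$$
and $\|I_p-\eta H_\theta\|\le1-4\kappa$.

Put $e_j=\|\theta^{(j)}-\theta^*\|$. Then $e_0\le r$ by (A.4). Each $\theta^{(j)}-\theta^*$ is $\bar s$-sparse. So whenever $e_j\le r$, (A.4) and (A.5) give
$$e_{j+1}\le(1+\kappa)\{(1-3\kappa)e_j+\eta\|\Psi(\theta^*)\|_*\}\le(1-2\kappa)e_j+2\eta\|\Psi(\theta^*)\|_*.\tag{A.6}$$
By induction all iterates stay in $U_r$, and
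$$e_T\le rN^{-2}+(\eta/\kappa)\|\Psi(\theta^*)\|_*=O_{\mathbb P}\big(\sqrt{d/N}+\delta^2/\sqrt\nu\big).$$
The average of the two runs obeys the same bound and has at most $2s'$ nonzero coordinates. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.1

For $s=p$ we have $\gamma=2$ and $\|\cdot\|_*=\|\cdot\|$. On the event used above, $\theta\mapsto\theta-\eta\Psi(\theta)$ maps $U_r$ into itself and has Lipschitz constant at most $1-3\kappa$ there. Hence
$$\eta\|\Psi(\theta^{(T)})\|=\|\theta^{(T+1)}-\theta^{(T)}\|\le2rN^{-2}.$$
Condition (A2) and Lemmas A.1 and A.3 give
$$\|H_{\theta^{(T)}}+A-\mathbf I(\theta^*)\|=O_{\mathbb P}(\delta+e_T)=O_{\mathbb P}(\delta).$$
Inserting these bounds and Lemma A.3 into (A.5), we obtain
$$\|\mathbf I(\theta^*)(\theta^{(T)}-\theta^*)+\bar g\|=O_{\mathbb P}\big(\delta\sqrt{p/N}+\delta^2/\sqrt\nu\big)=O_{\mathbb P}\Big(\frac p{n\sqrt m}+\frac p{n\sqrt\nu}\Big).$$
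The vectors $\bar g$ of the two runs average to $N^{-1}\sum_i\nabla l(X_i,\theta^*)$. This proves the theorem.

Under the conditions of the corollary, $\sqrt N\|u_n\|=o_{\mathbb P}(1)$. By (A1) and (A3), the variables $v^{\rm T}\mathbf I(\theta^*)^{-1}\nabla l(X_i,\theta^*)$ are centered with bounded third absolute moments. Lyapunov's theorem completes the proof. ∎

### A.4 Proof of Proposition 4.1

Clip each coordinate to $[-(Np)^2,(Np)^2]$ and round it to a multiple of $(Np)^{-3}$. This uses at most $b$ bits. Encode the anchor first, and compute (2.2) at the encoded anchor. Clipping does not increase the distance to $\theta^*$, so Lemma A.2 remains valid, and with it Lemma A.3.

Under the conditioning in Lemma A.3, the second moments of $\|g_k\|$, $\|y_k\|$ and $\|\zeta_k\|$ are $O(p)$ for $k\in\mathcal K$. By Markov's inequality and a union bound, all these norms are at most $Np$ with probability tending to one. Then no retained $g_k$ or $y_k$ is clipped, and rounding changes $\Psi$ by $O(N^{-2})$ uniformly on $U_r$.

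This adds $O(N^{-2})$ to (A.6), which preserves Theorem 4.2. For $s=p$, the contraction property keeps the perturbed iterates within $O(N^{-2})$ of the unperturbed ones, which preserves Theorem 4.1. ∎

## Appendix B. Proofs of the Lower Bounds

All constants in this appendix are absolute. Since $C_0\log(Nq)\le d\le\min\{n,2p\}$, taking $C_0$ large makes $d$, $n$ and $p$ large.

### B.1 Construction

The Varshamov–Gilbert bounds (Massart, 2007, Lemmas 4.7 and 4.10) provide a set $\mathcal V\subset\mathbb R^p$ of $s$-sparse unit vectors with pairwise distances at least $1/2$ and $\log|\mathcal V|\ge c_0d$, where $0<c_0\le1$. Put
$$\alpha^2=c_0d/(4n)\le1/4.$$

Write an observation as $x=(z,w)\in\{-1,1\}^p\times\{-1,1\}^{q-p}$, and let $\mu$ be the uniform law of $w$. For each $v\in\mathcal V$, let $\phi_v:\{-1,1\}^{q-p}\to\{-1,1\}$ be an odd function, to be chosen in Lemma B.1. Oddness gives $\int\phi_v\,d\mu=0$.

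Fix a smooth function $\psi$ equal to $1$ on $[0,1/64]$ and to $0$ on $[1/25,\infty)$. Put $\psi_v(y)=\psi(\|y\|^2)\,v^{\rm T}y$ and define
$$l(x,\theta)=\frac12\|\theta-z\|^2-c_1\alpha^3\sum_{v\in\mathcal V}\phi_v(w)\,\psi_v(\theta/\alpha-v).$$
The summands have disjoint supports. The first three derivatives of $\psi_v$ have operator norms bounded independently of $p$. We can therefore fix $c_1\le1/10$ so that the first three derivatives of the perturbation have norm at most $1/8$ everywhere. The loss is then strongly convex and satisfies (A2) with unit constants. Moreover,
$$\nabla l(x,\theta)=\theta-z-c_1\alpha^2\phi_v(w)v\qquad\text{if }\|\theta-\alpha v\|<\alpha/8.\tag{B.1}$$

For $\epsilon\in[0,1]$, define $P_{v,\epsilon}$ as follows. The coordinates of $Z$ are independent with $\mathbb EZ=\alpha v$. Independently, $W$ has density $1+\epsilon\phi_v$ with respect to $\mu$. By (B.1),
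$$\theta^*=(\alpha+c_1\alpha^2\epsilon)v,\qquad\mathbf I(\theta^*)=I_p.\tag{B.2}$$
The score at $\theta^*$ is $\mathbb EZ-Z$ plus an independent centered vector of norm at most $1/4$. Hoeffding's lemma gives (A3).

### B.2 An Information Inequality

**Lemma B.1.** *Fix $\epsilon$ with $\epsilon^2\le1/n$. Let $v$ be uniform on $\mathcal V$. Given $v$, let $\mathbf Z$ consist of $2n$ independent copies of $Z$ with mean $\alpha v$. Independently, let $\mathbf W=(W_1,\dots,W_n)\sim\mu^n$, and put $\Lambda_v=\prod_i\{1+\epsilon\phi_v(W_i)\}$.*

*The functions $\phi_v$ can be chosen so that, for every $B$ and every function $Y=f(\mathbf Z,\mathbf W)$ with at most $2^B$ values,*
$$\mathbb E\big(\mathbb E[\Lambda_v\mid v,\mathbf Z,Y]-1\big)^2\le11\epsilon^2\Big\lfloor\frac B{q-2p}\Big\rfloor+N^{-2}.$$

*Proof.* **Step 1: the posterior of $v$ is diffuse.** Let $\omega_v=\mathbb P(v\mid\mathbf Z)$, and let $f_v$ be the density of $\mathbf Z$ given $v$ with respect to the uniform law. Then
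$$\int f_v^2=\prod_j(1+\alpha^2v_j^2)^{2n}\le e^{2n\alpha^2}.$$
Consequently,
$$\mathbb E\|\omega\|=\frac1{|\mathcal V|}\int\Big(\sum_vf_v^2\Big)^{1/2}\le|\mathcal V|^{-1/2}e^{n\alpha^2}\le e^{-c_0d/4}.\tag{B.3}$$

**Step 2: choice of the functions.** Put
$$\Lambda_{v,i}=\prod_{j<i}\{1+\epsilon\phi_v(W_j)\},\qquad\xi_{v,i}=\Lambda_{v,i}\phi_v(W_i),$$
so that $\Lambda_v-1=\epsilon\sum_i\xi_{v,i}$. Whenever the $\phi_v(W_i)$, $i\le n$, are independent uniform signs,
$$\mathbb E\Lambda_{v,i}^4\le e^7,\qquad\mathbb E\,\xi_{v,i}\xi_{v,j}=G_{ij}:=\mathbf 1\{i=j\}(1+\epsilon^2)^{i-1}\le e.\tag{B.4}$$
Define
$$\Delta_1=\max_{w'\ne\pm w}\Big|\sum_v\omega_v\phi_v(w)\phi_v(w')\Big|,\qquad\Delta_2=\sum_{i,j}\Big|\sum_v\omega_v\xi_{v,i}\xi_{v,j}-G_{ij}\Big|.$$

Draw the $\phi_v$ independently and uniformly among odd functions. Given $\mathbf Z$, the variable $\Delta_1$ is the maximum absolute value of at most $4^q$ Rademacher sums with weights $\omega$. Hence $\mathbb E\Delta_1\le C\sqrt q\,\mathbb E\|\omega\|$.

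Suppose that $W_i\ne\pm W_j$ for all $i\ne j$. Then (B.4) holds over the random choice of $\phi_v$. By independence across $v$, each term of $\Delta_2$ has conditional mean at most $C\|\omega\|$.

The excluded event has probability at most $n^22^{-(q-p)}\le n^24^{-p}$. For fixed odd functions, (B.4) holds over the draw of $\mathbf W$. By Cauchy–Schwarz, the excluded event therefore contributes at most $Cn2^{-p}$ to the mean of each term. Altogether,
$$\mathbb E\Delta_2\le Cn^2\big(\mathbb E\|\omega\|+n2^{-p}\big).$$

By (B.3), for $C_0$ large we can fix the functions so that
$$\mathbb E\Delta_1+\mathbb E\Delta_2\le N^{-20}.\tag{B.5}$$
This choice does not depend on $f$. For $C_0$ large we also have $\tau:=2^{-p/2}\le N^{-20}$.

**Step 3: few observations are exposed.** Condition on $\mathbf Z$ in this step and the next. Let $Q_i$ be the conditional law of $W_i$ given $(Y,W_1,\dots,W_{i-1})$. Define
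$$S_i=\{w:Q_i(w)>\tau\},\qquad\mathcal J=\{i:W_i\in S_i\}.$$
We call the observations indexed by $\mathcal J$ *exposed*. Put $q'=q-2p$. Since $|S_i|\le1/\tau$, we have $\mu(S_i)\le\tau2^{-q'}$. We claim that
$$\mathbb E|\mathcal J|\le2\lfloor B/q'\rfloor+n\tau.\tag{B.6}$$

Suppose first that $B<q'$. Given $W_1,\dots,W_{i-1}$, the union of the sets $S_i$ over all values of $Y$ has $\mu$-measure at most $\tau$. Hence $\mathbb P(i\in\mathcal J)\le\tau$.

Suppose next that $B\ge q'$. The variational inequality $\int g\,dQ\le\mathrm{KL}(Q\|\mu)+\log\int e^g\,d\mu$, applied to $g=(q'\log2)\mathbf 1_{S_i}$, gives
$$(q'\log2)\,Q_i(S_i)\le\mathrm{KL}(Q_i\|\mu)+\tau.$$
By the chain rule, $\sum_i\mathbb E\,\mathrm{KL}(Q_i\|\mu)$ is the mutual information between $\mathbf W$ and $Y$, which is at most $B\log2$. Thus $\mathbb E|\mathcal J|\le B/q'+n\tau$, and (B.6) follows.

**Step 4: only exposed observations matter.** The set $\mathcal J$ does not depend on $v$. Jensen's inequality and the definition of $\Delta_2$ give
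$$\sum_v\omega_v\,\mathbb E\Big(\mathbb E\Big[\sum_{i\in\mathcal J}\xi_{v,i}\,\Big|\,Y\Big]\Big)^2\le\mathbb E\sum_{i,j\in\mathcal J}\sum_v\omega_v\xi_{v,i}\xi_{v,j}\le e\,\mathbb E|\mathcal J|+\mathbb E\Delta_2.\tag{B.7}$$

For the remaining observations,
$$\mathbb E[\xi_{v,i}\mathbf 1\{i\notin\mathcal J\}\mid Y,W_1,\dots,W_{i-1}]=\Lambda_{v,i}\beta_{v,i},\qquad\beta_{v,i}=\sum_{w\notin S_i}Q_i(w)\phi_v(w).$$
Expand $\sum_v\omega_v\beta_{v,i}^2$ as a sum over pairs $w,w'\notin S_i$. Pairs with $w'=\pm w$ contribute at most $2\tau$, and the other pairs contribute at most $\Delta_1$. Since $|\beta_{v,i}|\le1$, Cauchy–Schwarz and (B.4) yield
$$\sum_v\omega_v\,\mathbb E\,\Lambda_{v,i}^2\beta_{v,i}^2\le e^4(2\tau+\Delta_1)^{1/2}.$$
By the tower property and Jensen's inequality,
$$\sum_v\omega_v\,\mathbb E\Big(\mathbb E\Big[\sum_{i\notin\mathcal J}\xi_{v,i}\,\Big|\,Y\Big]\Big)^2\le e^4n^2(2\tau+\Delta_1)^{1/2}.\tag{B.8}$$

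Finally, add (B.7) and (B.8), multiply by $2\epsilon^2$, and average over $\mathbf Z$. By (B.5) and (B.6), the quantity in the lemma is at most $4e\epsilon^2\lfloor B/q'\rfloor+CN^{-8}$. This proves the claim. ∎

### B.3 Proof of Theorem 4.3

Take $\epsilon=1/(20\sqrt{\nu_+})$ and choose the functions $\phi_v$ by Lemma B.1. Fix a protocol. Let $\mathcal O$ consist of all its random seeds, the master's data, all messages, and the $Z$-parts of all $N$ observations. We show that for some $v$, the laws of $\mathcal O$ under $P_{v,0}$ and $P_{v,\epsilon}$ are close.

Let $\widetilde P_v$ be the intermediate experiment in which the master samples from $P_{v,0}$ and the local machines sample from $P_{v,\epsilon}$. By Pinsker's inequality, its total variation distance from the experiment under $P_{v,\epsilon}$ is at most $\sqrt{n\epsilon^2/2}$.

To compare $\widetilde P_v$ with the experiment under $P_{v,0}$, condition on the seeds, the master's data and all $Z$-parts. These have the same law in both experiments, and given them the messages are independent.

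The seeds and the master's $W$-parts are independent of $v$ and of all other data. Once they are fixed, message $k$ is a function of the $2n$ $Z$-parts of machines $0$ and $k$ and of the $W$-parts of machine $k$. Its conditional likelihood ratio is the conditional expectation in Lemma B.1. The Kullback–Leibler divergence is additive over the messages and is at most the $\chi^2$-divergence. Hence, for the laws of $\mathcal O$,
$$\frac1{|\mathcal V|}\sum_v\mathrm{KL}\big(\widetilde P_v^{\,\mathcal O}\,\|\,P_{v,0}^{\,\mathcal O}\big)\le11\epsilon^2\nu_++\frac1N.$$
So for some $v$,
$$\mathrm{TV}\big(P_{v,0}^{\,\mathcal O},P_{v,\epsilon}^{\,\mathcal O}\big)\le\sqrt{\frac1{800}}+\sqrt{\frac{11}{800}+\frac1{2N}}\le\frac15.$$
Every test based on $\mathcal O$ therefore errs with probability at least $2/5$ under one of these two distributions.

*Estimation error.* By (B.2), the two minimizers are $c_1\alpha^2\epsilon$ apart. Under one of the two distributions, with probability at least $2/5$,
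$$\|\widehat\theta-\theta^*\|\ge c_1\alpha^2\epsilon/2\ge c\,d/(n\sqrt{\nu_+}).$$

For the centralized term, add to the family the distributions with $W\sim\mu$ and $\mathbb EZ=\alpha'v$, where $v\in\mathcal V$ and $\alpha'^2=c_0d/(4N)$. The perturbation has mean zero under them. Hence $\theta^*=\alpha'v$ and $\mathbf I(\theta^*)=I_p$, and (A3) holds as before.

The law of the whole sample has divergence at most $N\alpha'^2\le\frac14\log|\mathcal V|$ from the uniform law. By Fano's inequality, for some $v$ the error is at least $\alpha'/4$ with probability at least $1/2$. Taking the larger of the two bounds proves part 1.

*Remainder.* Return to the pair $P_{v,0},P_{v,\epsilon}$. Let $\bar Z$ and $\bar\phi$ be the averages of $Z_i$ and $\phi_v(W_i)$ over all $N$ observations. By (1.1), (B.1) and (B.2), under both distributions
$$\widehat\theta=\bar Z+c_1\alpha^2\bar\phi\,v-u_n.$$
Consider the test that compares $v^{\rm T}(\widehat\theta-\bar Z)/(c_1\alpha^2)$ with $\epsilon/2$. It is a function of $\mathcal O$. It can err only if
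$$\|u_n\|\ge c_1\alpha^2\epsilon/4\qquad\text{or}\qquad|\bar\phi-\mathbb E\bar\phi|\ge\epsilon/4.$$
By Chebyshev's inequality, the second event has probability at most $6400\,\nu_+/N$, which is at most $1/15$ when $c$ is small. Under one of the two distributions, the first event therefore has probability at least $2/5-1/15=1/3$. This proves part 2. ∎

### B.4 Proof of Corollary 4.2

Let machine $k$ forward $t_k=\lfloor(B_k-b)/q\rfloor\le n$ observations. By Proposition 4.1, its message fits within $B_k$ bits.

If $B_k<q-2p$, then $t_k$, $\lfloor B_k/q\rfloor$ and $\lfloor B_k/(q-2p)\rfloor$ are all zero. If $B_k\ge q+b$, then $t_k\ge1$ and $B_k\le(t_k+1)q+b\lesssim t_kq$. Since $q-2p\ge q/3$, the three quantities are then of the same order. Hence $n+t$, $\nu_*$ and $\nu_+$ agree up to constants.

Part 1 follows from Theorems 4.2 and 4.3. In part 2 we have $\nu_+\lesssim m=o(N)$, so Theorems 4.1 and 4.3 both apply and give the same order. ∎
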